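# Finding and optimizing over sincere stationary equilibria in voting stopping games: a classification of monotone rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group that observes a Markov chain and votes in each period on whether to stop plays a *voting stopping game*. Consensus stopping games are the case of unanimity. We study the *sincere* stationary equilibria of discounted games, in which nobody votes against a strict preference. We classify all monotone voting rules, deterministic or randomized, that respect unanimous votes and have no dummy players. Two cases are special: the unilateral rule, under which one vote stops the game, and consensus between two players. In these cases a pure sincere equilibrium exists on every measurable state space, and for $N$ players and $n$ states we compute one in $O(Nn^3)$ arithmetic operations. Under every other rule, deciding whether a pure sincere equilibrium exists is NP-complete, and finding an approximate randomized one is PPAD-complete. On a Borel state space, even randomized ones may fail to exist. For nonnegative rewards and weights, a best sincere equilibrium can be found exactly under the unilateral rule and within a factor of 2 under two-player consensus. Unless P = NP, the factor 2 is optimal, and no other rule admits any constant factor.

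**Keywords** Stochastic stopping games · Equilibrium selection · Consensus decision-making · Voting rules · Deferred acceptance · Computational complexity

**Mathematics Subject Classification** 91A15 · 91A55 · 91B12 · 90C40 · 68Q17

## 1 Introduction

Stochastic games, which originate with Shapley [23], describe players whose joint decisions drive a random system. A strategy is *stationary* if it depends only on the current state, and *pure* if it does not randomize. Finite discounted games have stationary equilibria [13]. However, these may require randomization, may be hard to compute, and may be numerous. A modeler therefore needs to know for which games a pure stationary equilibrium exists, can be found efficiently, and can be chosen well.

Dehghanian, Kurt and Schaefer [9] study the last question for *consensus stopping games*, which end only when all players agree to stop. Their main application is the timing of a kidney exchange. They show that the pure stationary equilibria form an independence system, and they attack the NP-hard problem of finding a best one by branch-and-cut.

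The independence system has a simple source. If two players refuse to stop, neither can change the outcome alone, so their refusals are best responses even when everybody would rather stop. Thus never stopping is always an equilibrium, and a best equilibrium may rest on a threat to refuse an exchange that every patient wants. The usual remedy in voting theory is to exclude votes that are weakly dominated given the continuation payoffs [3]. We call the surviving stationary equilibria *sincere*.

We ask when sincere equilibria exist, and when they can be computed and optimized over. The answers depend on the voting rule, and we determine them for every monotone rule.

### 1.1 Summary of contributions

We fix a monotone, possibly randomized, rule that respects unanimous votes and has no dummy players. The chain, rewards and discount factors form the input. Table 1 lists our results.

**Table 1** Sincere stationary equilibria with $N$ players and $n$ states. The last row assumes nonnegative rewards and weights, and P ≠ NP.

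| | Unilateral rule | Two-player consensus | Every other rule |
|---|---|---|---|
| Finite state space | A pure one exists | A pure one exists | Pure existence is NP-complete |
| Borel state space | A pure one exists | A pure one exists | There may be none, even randomized |
| Finding one | $O(Nn^3)$ | $O(n^3)$ | PPAD-complete at constant accuracy |
| Best approximation factor for selection | 1 | 2 | No constant |

The last column includes consensus among three or more players, majority voting among three or more players, and random dictatorship. Its negative results hold for every fixed rational discount factor in $(0,1)$.

Two ideas underlie the table. First, a two-player consensus game can be solved like a stable matching problem: one player proposes stopping states, the other rejects some, and no rejection is ever regretted. The whole process needs only $O(n)$ rank-one matrix updates. Second, every rule in the last column contains an odd cycle of pivotal votes, and any such cycle lets the game simulate arbitrary circuits with feedback.

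Sincere equilibria are a refinement. Our algorithms do not solve the problem of [9], which ranges over all pure stationary equilibria.

### 1.2 Outline of the paper

Section 2 discusses earlier work. Section 3 defines the games, and Sect. 4 describes applications. Section 5 characterizes the rules that guarantee existence. We present the algorithms in Sect. 6 and the complexity classification in Sect. 7. Section 8 concludes. The proofs are collected in the Appendix.

## 2 Literature review

Stopping by a monotone vote was studied by Yasuda et al. [25], and for Markov chains by Szajowski and Yasuda [24]. Albrecht et al. [2] and Compte and Jehiel [6] compare voting rules when proposals are drawn independently. Kurt et al. [19] and Dehghanian et al. [9] optimize over equilibria of consensus games by integer programming. We know of no earlier classification of the rules by existence or by complexity.

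Monotone fixed-point arguments are familiar in stopping games [21] and stable matching [14, 15], and Adachi [1] uses one to connect two-sided search with stable matching. Our existence proof for the two special cases is of this kind. What is new is the converse, the cubic algorithms, and the approximation thresholds. The pivoting in Lemma 2 adapts the monotone parametric method for linear complementarity problems [7]. En and Faenza [11] prove a related NP-hardness result for optimization over stable matchings with general choice functions.

Computing stationary equilibria is PPAD-hard in turn-based stochastic games [8, 18]. Brice et al. [4] study constrained equilibria in concurrent games that terminate almost surely. In those models the players steer the process, whereas here they can only end it, through one fixed rule.

Our reductions use the Pure-Circuit problem [10], networks resembling the threshold games of [22], and the odd-cycle obstruction known from kernels of digraphs [5]. Our parity condition is a form of balance for signed graphs [17]. Levy [20] used measurability obstructions to construct stochastic games without stationary equilibria, and our Borel example follows that idea.

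## 3 Voting stopping games

Let $\mathcal N=\{1,\dots,N\}$ be the set of players. A *voting rule* is a nondecreasing function $p:2^{\mathcal N}\to[0,1]$ with $p(\emptyset)=0$ and $p(\mathcal N)=1$. It is *deterministic* if its values are 0 and 1.

A *pivot* is a pair $(j,A)$ with $j\notin A$ and $p(A\cup\{j\})>p(A)$. A player without a pivot is a *dummy* and never affects play. We assume throughout that there are no dummies.

The *unilateral* rule has $p(A)=1$ for all $A\neq\emptyset$. The *consensus* rule has $p(A)=0$ for all $A\ne\mathcal N$. We call consensus *bilateral* when $N=2$.

The game is played on a set $\mathcal S$ of $n$ states. At state $s$ the players vote simultaneously. If $A$ is the set voting to stop, the game ends with probability $p(A)$, and player $i$ receives $u_i(s,1)$. Otherwise she receives $u_i(s,0)$, and the next state is drawn from $\mathcal P(\cdot|s)$. Her discount factor is $\lambda_i\in(0,1)$. In computational statements, all data and the values of $p$ are rational.

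A stationary profile $\mathbf y$ specifies the probability $y_i(s)$ that player $i$ votes to stop at $s$. It induces the stopping probabilities

$$x(s)=\sum_{A\subseteq\mathcal N}p(A)\prod_{i\in A}y_i(s)\prod_{i\notin A}\bigl(1-y_i(s)\bigr).$$

For $\mathbf v\in\mathbb R^{\mathcal S}$, define

$$F_i(s,\mathbf v)=u_i(s,0)+\lambda_i\sum_{s'}\mathcal P(s'|s)v(s'),\qquad g_i(s,\mathbf v)=u_i(s,1)-F_i(s,\mathbf v).$$

The *gain from stopping* $g_i(s,\mathbf v)$ is affine and nonincreasing in $\mathbf v$. The payoff vector $\mathbf w_i^{\mathbf x}$ is the fixed point of the monotone contraction

$$(L_i^{\mathbf x}\mathbf v)(s)=F_i(s,\mathbf v)+x(s)\,g_i(s,\mathbf v).$$

We write $g_i^{\mathbf x}(s)=g_i(s,\mathbf w_i^{\mathbf x})$, and we identify a set $S\subseteq\mathcal S$ with its indicator vector.

The same definitions apply on a measurable state space, with bounded measurable rewards, measurable strategies, and integrals in place of sums over states. We use this generality only in Theorem 1.

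**Definition 1** A stationary profile is *$\varepsilon$-sincere* if, for all $i$ and $s$,

$$g_i^{\mathbf x}(s)>\varepsilon\ \Rightarrow\ y_i(s)=1,\qquad g_i^{\mathbf x}(s)<-\varepsilon\ \Rightarrow\ y_i(s)=0.$$

A 0-sincere profile is a *sincere equilibrium*.

We often name an equilibrium by its vector $\mathbf x$ or its stopping set. The following comparison principle is standard in dynamic programming.

**Lemma 1** *The following statements hold, as do their versions with all inequalities reversed.*

(i) *If $L_i^{\mathbf x}\mathbf v\le\mathbf v$, then $\mathbf w_i^{\mathbf x}\le\mathbf v$.*

(ii) *If $(x'(s)-x(s))\,g_i^{\mathbf x}(s)\le0$ for all $s$, then $\mathbf w_i^{\mathbf x'}\le\mathbf w_i^{\mathbf x}$.*

**Proposition 1** (i) *Every finite game has a sincere equilibrium, possibly randomized, and every sincere equilibrium is subgame perfect.*

(ii) *Under consensus, let $S$ be a pure sincere equilibrium at which no gain $g_i^S(s)$ is zero. Then no pure stationary equilibrium Pareto dominates $S$ across players and states.*

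Given weights $\mathbf c$, the *selection problem* is

$$(\mathbf Q):\qquad\max\Big\{\sum_{i,s}c_i(s)\,w_i^{\mathbf x}(s)\ \Big|\ \mathbf x\text{ is a sincere equilibrium}\Big\}.$$

The objective is *utilitarian* if it equals $\sum_i w_i^{\mathbf x}(\hat s)$ for one initial state $\hat s$.

## 4 Application areas

**Organ exchange** In the model of [9, 19], patient–donor pairs decide when to carry out an exchange, which requires everyone's consent. The game has *independent private states*: the chain is a product of one chain per player, and each player's rewards depend only on her own coordinate. The clinical instances of [9] have nonnegative rewards and a utilitarian objective. Two-way exchanges belong to the middle column of Table 1. Three-way exchanges belong to the last column, and Corollary 2 shows that independence does not remove their difficulty.

**War termination** A war that ends when both sides offer peace is a bilateral consensus game [9]. Proposition 5 computes each side's best and worst sincere equilibrium payoff at every state.

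**Committees** A board that decides by quota when to hire or invest plays a voting stopping game. Every quota above one belongs to the last column. Corollary 1 recovers an efficient algorithm when the members differ along a single dimension.

## 5 Characterizing the rules that guarantee equilibria

We begin with an example. Three players decide by consensus on the deterministic cycle $1\to2\to3\to1$, with discount factor $1/2$ and no continuation rewards. Player $i$ receives 3 from stopping at state $i+1$, and 1 from stopping elsewhere.

If the game stops at $i+1$, player $i$ vetoes stopping at $i$. If it does not, every continuation payoff at $i$ is at most $3/4$, so everyone votes to stop there. A pure sincere equilibrium would thus satisfy $x(i)=1-x(i+1)$ around a cycle of length three, which is impossible.

To generalize the example, suppose that player $j$ switches to a stop vote at a pivot $(j,A)$. The switch helps the members of $A$, who wanted to stop, and so makes them less willing to stop at earlier states. It has the opposite effect on the players outside $A\cup\{j\}$.

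**Definition 2** A *cycle* of a rule is a sequence of pivots $(j_1,A_1),\dots,(j_\ell,A_\ell)$ with $j_{k+1}\ne j_k$, where indices are taken modulo $\ell$. Step $k$ is *inverting* if $j_{k+1}\in A_k$. The cycle is *odd* if it has an odd number of inverting steps.

For instance, majority voting among three players has the odd cycle $(1,\{2\}),(2,\{3\})$.

**Proposition 2** *A rule without an odd cycle is either the unilateral rule or bilateral consensus.*

An odd cycle lets a game simulate the following objects.

**Definition 3** In a *threshold network*, each node $v$ has one or two input nodes, possibly including itself. It also has a threshold $\theta_v\in\{1/4,3/4\}$ and is either positive or negative. Given values $\xi(v)\in[0,1]$, let $\mu_v$ be the average value of the inputs of $v$. We call $\xi$ a *solution* if every positive node satisfies

$$\mu_v\ge\theta_v+\tfrac18\ \Rightarrow\ \xi(v)=1,\qquad \mu_v\le\theta_v-\tfrac18\ \Rightarrow\ \xi(v)=0,$$

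and every negative node satisfies these implications with 0 and 1 exchanged. A solution is *Boolean* if all its values are 0 or 1.

**Proposition 3** *Fix a rule with an odd cycle and a rational $\lambda\in(0,1)$. There are $\varepsilon>0$ and a polynomial-time map from finite threshold networks to games with this rule, common discount factor $\lambda$, and rewards in $[-1,1]$, such that:*

(i) *In every $\varepsilon$-sincere profile, the voting probabilities of one player at designated states form a solution of the network.*

(ii) *Every Boolean solution arises in this way from a pure sincere equilibrium.*

*Under bilateral consensus, the same holds for networks whose nodes are all positive.*

**Theorem 1** *For a voting rule without dummies, the following are equivalent.*

(a) *It is the unilateral rule or bilateral consensus.*

(b) *It has no odd cycle.*

(c) *Every finite game has a pure sincere equilibrium.*

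(d) *Every game on a measurable state space has a pure sincere equilibrium.*

(e) *Every game on a standard Borel state space has a sincere equilibrium, possibly randomized.*

## 6 Algorithmic approach

Both algorithms solve a sequence of one-player problems in which more and more decisions are imposed. To *freeze* a state is to fix $x(s)$ permanently at 0 or at 1. Given the frozen decisions, let $\mathbf V_i$ be the componentwise maximum of $\mathbf w_i^{\mathbf x}$ over all $\mathbf x\in[0,1]^{\mathcal S}$ that respect them. Freezing another state cannot increase $\mathbf V_i$.

The next lemma solves the whole sequence within the $O(n^3)$ bound of Gaussian elimination.

**Lemma 2** *Suppose that states are frozen one at a time, in any adaptively chosen way. All the successive vectors $\mathbf V_i$ can be computed in a total of $O(n^3)$ arithmetic operations on numbers of polynomial size. Moreover, $\mathbf V_i=\mathbf w_i^S$, where $S$ consists of the states frozen at 1 and the unfrozen states with $g_i(s,\mathbf V_i)>0$.*

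**Closure algorithm** (unilateral rule)

0. Initialization: Let $S:=\emptyset$.
1. Evaluation: Compute every $\mathbf V_i$ with $S$ frozen at 1.
2. Extension: If $g_i(s,\mathbf V_i)>0$ for some $i$ and some $s\notin S$, add $s$ to $S$ and go to Step 1. Otherwise return $S$.

**Proposition 4** *Under the unilateral rule, the Closure Algorithm returns a pure sincere equilibrium $S$ in $O(Nn^3)$ operations. Every sincere equilibrium $\mathbf x$ satisfies $\mathbf w_i^{\mathbf x}\le\mathbf w_i^S$ for all $i$.*

Under bilateral consensus, player 1 proposes her favorite stopping set among the states that player 2 has not rejected.

**Deferred acceptance algorithm** (bilateral consensus)

0. Initialization: Let $R:=\emptyset$.
1. Proposal: Compute $\mathbf V_1$ with $R$ frozen at 0, and let $S:=\{s\notin R\mid g_1(s,\mathbf V_1)>0\}$.
2. Rejection: If $g_2^S(r)<0$ for some $r\in S$, add one such $r$ to $R$ and go to Step 1. Otherwise return $S$.

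Let $S^1$ be the output, and let $S^2$ be the output when the players exchange roles.

**Proposition 5** *Under bilateral consensus, $S^1$ and $S^2$ are pure sincere equilibria and are computed in $O(n^3)$ operations. Every sincere equilibrium $\mathbf x$, pure or randomized, satisfies*

$$\mathbf w_1^{S^2}\le\mathbf w_1^{\mathbf x}\le\mathbf w_1^{S^1},\qquad \mathbf w_2^{S^1}\le\mathbf w_2^{\mathbf x}\le\mathbf w_2^{S^2}.\tag{1}$$

In particular, two runs of the algorithm decide whether the sincere equilibrium payoffs are unique. Also, $S^1$ solves $(\mathbf Q)$ exactly whenever $\mathbf c_1\ge\mathbf 0\ge\mathbf c_2$.

The two algorithms cover every deterministic rule when preferences are intermediate in the sense of Grandmont [16].

**Corollary 1** *Fix a deterministic rule. Suppose that the players share a discount factor and that $u_i=u'+\alpha_iu''$ for two reward functions $u',u''$ and scalars $\alpha_i$. Then a pure sincere equilibrium exists and can be computed in $O(n^3)$ operations.*

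## 7 Complexity of equilibrium computation and selection

Without such restrictions on preferences, the algorithms extend to no other rule, under standard complexity assumptions.

**Theorem 2** *Fix a voting rule without dummies. Under the unilateral rule or bilateral consensus, a pure sincere equilibrium can be found in strongly polynomial time. Under any other rule, the following hold for every fixed rational common discount factor $\lambda\in(0,1)$.*

(i) *Deciding whether a pure sincere equilibrium exists is NP-complete.*

(ii) *For some $\varepsilon>0$ depending only on the rule and $\lambda$, finding an $\varepsilon$-sincere profile of a game with rewards in $[-1,1]$ is PPAD-complete.*

Selection separates the two tractable cases from each other.

**Theorem 3** *Fix a voting rule without dummies, and consider $(\mathbf Q)$ with nonnegative rewards and weights.*

(i) *Under the unilateral rule, $(\mathbf Q)$ is solvable exactly in $O(Nn^3)$ operations.*

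(ii) *Under bilateral consensus, the better of $S^1$ and $S^2$ attains at least half of the optimal value. Approximating the optimal value within any constant factor smaller than 2 is NP-hard.*

(iii) *Under every other rule, approximating the optimal value within any constant factor is NP-hard.*

*The hardness statements hold for the utilitarian objective and every fixed rational common discount factor. They also hold when $(\mathbf Q)$ is restricted to pure sincere equilibria and one is promised to exist.*

**Corollary 2** *For consensus among three players, Theorem 2 (ii) and the inapproximability of $(\mathbf Q)$ over all sincere equilibria persist with independent private states. This is so even when two of the players have only three private states each.*

## 8 Conclusions

For sincere stationary equilibria of discounted voting stopping games, one parity condition on the rule governs existence, computation and approximate selection. It holds only for the unilateral rule and for bilateral consensus. In the exchange model, this places a sharp boundary between two and three participants.

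Our hard instances do not have the increasing failure rate property that is often assumed of disease progression. Whether that property makes three-way exchanges tractable remains open.

## Appendix

**Proof of Lemma 1** For (i), the iterates of $L_i^{\mathbf x}$ starting from $\mathbf v$ decrease to $\mathbf w_i^{\mathbf x}$. For (ii), apply (i) using the identity

$$(L_i^{\mathbf x'}\mathbf w_i^{\mathbf x})(s)-w_i^{\mathbf x}(s)=(x'(s)-x(s))\,g_i^{\mathbf x}(s).\tag{2}$$

The reversed versions are symmetric. □

**Proof of Proposition 1** (i) Map $\mathbf y$ to the set of profiles that vote to stop where the gains under $\mathbf y$ are positive, and to continue where they are negative. Gains are continuous in $\mathbf y$, so this correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives a sincere equilibrium.

Since $x(s)$ is nondecreasing in $y_i(s)$, a sincere vote maximizes $F_i(s,\mathbf v)+x(s)g_i(s,\mathbf v)$ with $\mathbf v=\mathbf w_i^{\mathbf x}$ held fixed. Hence $\mathbf w_i^{\mathbf x}$ solves the Bellman equation of player $i$ against the others, which proves subgame perfection.

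(ii) A pure stationary equilibrium $S'$ satisfies $g_i^{S'}\ge0$ on $S'$, because each player has a veto. Suppose that $\mathbf w_i^{S'}\ge\mathbf w_i^S$ for all $i$. Then $g_i^S\ge g_i^{S'}\ge0$ on $S'$. No gain under $S$ is zero, so sincerity gives $S'\subseteq S$. Lemma 1 (ii) then yields $\mathbf w_i^{S'}\le\mathbf w_i^S$ for all $i$. □

**Proof of Proposition 2** Let $(j,A)$ and $(i,B)$ be pivots with $i\ne j$. They form a cycle that is not odd, so $i\in A$ if and only if $j\in B$. Every player has a pivot. It follows that each $j$ has exactly one pivot $(j,A_j)$, and that $i\in A_j$ if and only if $j\in A_i$. We may therefore describe a cycle by listing its players.

Let $W$ be a minimal set with $p(W)>0$. Then $W\neq\emptyset$, and $A_j=W\setminus\{j\}$ for each $j\in W$. There are three cases.

*Case 1* If $|W|\ge3$, three members of $W$ form a cycle with three inverting steps, a contradiction.

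*Case 2* Let $W=\{j,k\}$. If there is a third player $i$, then $k\in A_j$, $i\notin A_k$ and $j\notin A_i$, so the cycle $j,k,i$ is odd. Hence $N=2$, and the rule is consensus by the minimality of $W$.

*Case 3* Let $W=\{j\}$. Then $A_j=\emptyset$, so $j$ belongs to no $A_i$. For distinct $i,k\ne j$, the cycle $j,i,k$ shows that $k\notin A_i$. Thus every $A_i$ is empty, and adding a player to a nonempty set never changes $p$. Since $p(\mathcal N)=1$, the rule is unilateral. □

**Proof of Proposition 3** Let $\Delta$ be the minimum of $p(A\cup\{j\})-p(A)$ over all pivots. Set

$$\kappa=\Delta/32,\qquad \varepsilon=\lambda(1-\lambda)\kappa^2/2.$$

All continuation rewards are zero. There is an absorbing state $\partial$ whose stopping rewards are also zero.

*States.* Every other state $s$ has a *type*, which is a pivot $(j,A)$. We call $j$ its *decider* and $y_j(s)$ its *signal*. The state also has a threshold $\theta\in\{1/4,3/4\}$, and it *reads* one or two states of a common type $(j',A')$ with $j'\ne j$.

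With probability $\kappa$, the chain moves from $s$ to a uniformly chosen state that $s$ reads. Otherwise it moves to $\partial$.

Let $a'=p(A')$ and $b'=p(A'\cup\{j'\})$. Let $\sigma=1$ if $j\in A'$, and $\sigma=-1$ otherwise. The stopping rewards are

$$u_i(s,1)=\begin{cases}1,& i\in A,\\ -1,& i\notin A\cup\{j\},\\ \lambda\kappa\sigma\,\bigl(a'+(b'-a')\theta\bigr),& i=j.\end{cases}$$

Under any profile, all payoffs lie in $[-1,1]$, and all continuation payoffs lie in $[-\kappa,\kappa]$. In an $\varepsilon$-sincere profile, the members of $A$ therefore vote to stop at $s$, and the players outside $A\cup\{j\}$ vote to continue.

Consider any profile in which the non-deciders vote in this way at every state other than $\partial$. A state $t$ read by $s$ has $x(t)=a'+(b'-a')y_{j'}(t)$ and $|w_j^{\mathbf x}(t)-\sigma x(t)|\le\kappa$. Let $\mu$ be the average signal of the states that $s$ reads. Then

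$$g_j^{\mathbf x}(s)=\lambda\kappa\,\bigl[\sigma(b'-a')(\theta-\mu)+e\bigr],\qquad |e|\le\kappa.\tag{3}$$

If $|\theta-\mu|\ge1/8$, the first term in the bracket has absolute value at least $4\kappa$. The gain then has the sign of $\sigma(\theta-\mu)$ and absolute value greater than $\varepsilon$. This conclusion would remain true with $|e|\le2\kappa$. So the signal of $s$ obeys the condition for a negative node if $j\in A'$, and for a positive node otherwise.

*Nodes.* Take an odd cycle and call its pivots types $1,\dots,\ell$. Represent a negative node $v$ by a sequence of $\ell$ states of types $2,\dots,\ell,1$. Represent a positive node by $2\ell$ states that run through these types twice. The signal of the last state is $\xi(v)$.

The first state has threshold $\theta_v$ and reads the last states of the inputs of $v$. Each later state has threshold $1/4$ and reads its predecessor in the sequence.

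If $|\mu_v-\theta_v|\ge1/8$, the first signal is forced to be 0 or 1, and each later state copies or inverts it. Counting the first state, the number of inversions is odd for a negative node and even for a positive node. This proves (i).

For (ii), assign signals by propagating a Boolean solution along each sequence, and let the non-deciders vote as above. Every average lies in $\{0,1/2,1\}$, at distance at least $1/4$ from the thresholds. By (3), all votes are sincere. At $\partial$ any pure votes will do.

Under bilateral consensus, use the cycle $(1,\{2\}),(2,\{1\})$. Positive nodes do not require the cycle to be odd. □

**Proof of Theorem 1** Proposition 2 gives (b) ⇒ (a), and (d) clearly implies (c) and (e). We prove (a) ⇒ (d), and then show that an odd cycle contradicts both (c) and (e).

*Unilateral rule.* For a measurable set $S$, let $U_i(S)$ be the bounded solution of

$$v=F_i(\cdot,v)+1_S\,g_i(\cdot,v)+1_{S^c}\,g_i(\cdot,v)^+.$$

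The right side is a monotone contraction in $v$ and is nonincreasing in $S$. Hence $U_i(S)$ is well defined, measurable, and nonincreasing in $S$.

Put $S_0=\emptyset$ and $S_{k+1}=\{s\mid\max_i g_i(s,U_i(S_k))>0\}$. By induction the sets increase, so the uniformly bounded functions $U_i(S_k)$ decrease to limits $v_i$. By bounded convergence,

$$S:=\bigcup_kS_k=\{s\mid\max_ig_i(s,v_i)>0\},$$

and $v_i$ solves the equation for $U_i(S)$. The last term of that equation vanishes, so $v_i=\mathbf w_i^S$. Voting to stop exactly where one's gain is positive is thus a pure sincere equilibrium.

*Bilateral consensus.* Now let $U_i(B)$ solve $v=F_i(\cdot,v)+1_B\,g_i(\cdot,v)^+$. It is nondecreasing in $B$. Put $R_0=\emptyset$ and

$$B_k=\{s\mid g_1(s,U_1(R_k^c))>0\},\qquad R_{k+1}=\{s\mid g_2(s,U_2(B_k))<0\}.$$

Both sequences of sets increase by induction. Thus $U_1(R_k^c)$ decreases to some $v_1$, and $U_2(B_k)$ increases to some $v_2$. The unions of the two sequences are $B=\{g_1(\cdot,v_1)>0\}$ and $R=\{g_2(\cdot,v_2)<0\}$. Passing to the limit in the defining equations gives

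$$v_i=F_i(\cdot,v_i)+1_{B\setminus R}\,g_i(\cdot,v_i),\qquad i=1,2.$$

Hence $v_i=\mathbf w_i^{B\setminus R}$. It is therefore sincere for player 1 to vote to stop on $B$, and for player 2 to do so on $R^c$.

*An odd cycle contradicts (c).* A negative node whose only input is itself has no Boolean solution. Apply Proposition 3 (i).

*An odd cycle contradicts (e).* Let $\Omega=\{0,1\}^{\mathbb N}$, with the fair product measure $\nu$ and the left shift $\tau$. Make each $\omega\in\Omega$ a negative node with the single input $\tau\omega$. Its threshold is $1/4$ if its first digit is 0, and $3/4$ otherwise.

The construction and estimates for Proposition 3 are local, so they apply to this network. They give a game on $(\Omega\times\{1,\dots,\ell\})\cup\{\partial\}$ in which any sincere equilibrium yields a measurable solution $\xi$.

Let $Z=\{\omega\mid0<\xi(\omega)<1\}$. If $0\omega\in Z$, then $\xi(\omega)\in(1/8,3/8)$. If $1\omega\in Z$, then $\xi(\omega)\in(5/8,7/8)$. These conditions describe disjoint subsets of $Z$, so

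$$\nu(Z)=\tfrac12\nu\{\omega\mid0\omega\in Z\}+\tfrac12\nu\{\omega\mid1\omega\in Z\}\le\tfrac12\nu(Z).$$

Hence, almost everywhere, $\xi$ is Boolean and $\xi=1-\xi\circ\tau$. Then $\xi=\xi\circ\tau^2$ almost everywhere, and the ergodicity of $\tau^2$ makes $\xi$ almost everywhere constant. No Boolean constant satisfies $\xi=1-\xi\circ\tau$. □

**Proof of Lemma 2** We drop the index $i$ and let $D$ be the set of frozen states. We maintain a set $T$ that respects the frozen decisions, and a vector $\mathbf z$, such that

$$L^T\mathbf z\le\mathbf z,\qquad g(\cdot,\mathbf z)\ge0\text{ on }T\setminus D,\qquad g(\cdot,\mathbf z)\le0\text{ off }T\cup D.\tag{4}$$

Initially $T=D=\emptyset$. We take $\mathbf z$ equal to a constant $M$ with $u(s,1)\le u(s,0)+\lambda M\le M$ for all $s$.

When a state is frozen, we change its membership in $T$ if necessary. By the sign conditions in (4), this cannot increase $L^T\mathbf z$, so (4) is preserved. At the start, and after each freezing, we run the following *repair*.

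1. Let $C=\{t\notin T\cup D\mid g^T(t)>0\}$. If $C$ is empty, set $\mathbf z:=\mathbf w^T$ and end the repair.
2. Otherwise, move $\mathbf z$ along the segment toward $\mathbf w^T$, up to the first point at which $g(t,\mathbf z)=0$ for some $t\in C$. Add that $t$ to $T$ and go to Step 1.

We check that a repair preserves (4). Since $L^T$ is affine and fixes $\mathbf w^T$, a move multiplies the residual $\mathbf z-L^T\mathbf z$ by a number in $[0,1]$. By Lemma 1 (i), $\mathbf w^T\le\mathbf z$, so a move can only increase gains. This preserves the second condition. The third is preserved on $C$ by the length of the move, and elsewhere because it holds at both ends of the segment. Finally, adding a state with zero gain leaves $L^T\mathbf z$ unchanged.

At the end of a repair, $\mathbf z=\mathbf w^T$. By (4) and Lemma 1 (ii), this vector dominates $\mathbf w^{\mathbf x}$ for every $\mathbf x$ that respects the frozen decisions. Hence $\mathbf z=\mathbf V$. The set $S$ in the statement differs from $T$ only at states of zero gain, so $L^S\mathbf V=\mathbf V$ and $\mathbf V=\mathbf w^S$.

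A state leaves $T$ only at the moment it is frozen. So $T$ changes at most $2n$ times, and there are $O(n)$ repair steps in all. Each change alters one row of the nonsingular matrix $K_T=I-\lambda\,\mathrm{diag}(1_{T^c})\mathcal P$. We update its inverse in $O(n^2)$ operations by the Sherman–Morrison formula. The other work in a step is also $O(n^2)$.

It remains to bound the sizes of the numbers. During a repair, $\mathbf z=\mathbf w^T+\beta K_T^{-1}\mathbf b$, where $\mathbf b$ is the residual at the start of that repair. The vector $\mathbf b$ is computed from $M$ or from the payoff vector of a set, so it has polynomial size. Each new value of $\beta$ is zero or is the unique solution of a linear equation $g(t,\mathbf z)=0$. Thus $\beta$ and $\mathbf z$ have polynomial size. □

**Proof of Proposition 4** Lemma 2 gives the running time and shows that $\mathbf V_i=\mathbf w_i^S$ at termination. Off $S$, all gains are then nonpositive. Each $s\in S$ had a positive gain for some player when it was added, and that gain has not decreased since. Thus voting to stop exactly where one's gain is positive is sincere and produces $S$.

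Let $\mathbf x$ be any sincere equilibrium. Suppose inductively that $x=1$ on the current set $S$. Then $\mathbf w_i^{\mathbf x}\le\mathbf V_i$ for all $i$. If $s$ is added because of player $i$, we get $g_i^{\mathbf x}(s)\ge g_i(s,\mathbf V_i)>0$, and so $x(s)=1$. At termination, $\mathbf w_i^{\mathbf x}\le\mathbf V_i=\mathbf w_i^S$. □

**Proof of Proposition 5** Let $S_1,\dots,S_m$ be the successive proposals, and let $r_k\in S_k$ be the state rejected in round $k<m$. Since $\mathbf V_1$ never increases, $S_k\setminus\{r_k\}\subseteq S_{k+1}$. So each state enters the proposal at most once and leaves it at most once. The payoffs of player 2 can therefore be maintained with at most $2n$ rank-one updates. Together with Lemma 2, this gives the running time.

*The output $S_m$ is sincere.* On $S_m$, both gains are nonnegative. At unrejected states outside $S_m$, the gain of player 1 is nonpositive. It suffices to prove that $g_2^{S_m}(r_k)<0$ for all $k<m$. We use backward induction on $k$.

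We have $S_k\setminus\{r_k\}\subseteq S_m\cup\{r_{k+1},\dots,r_{m-1}\}$. The gain $g_2^{S_m}$ is nonnegative on $S_m$, and by the induction hypothesis it is negative at the later rejected states. Two applications of Lemma 1 (ii) give

$$\mathbf w_2^{S_k}\le\mathbf w_2^{S_k\setminus\{r_k\}}\le\mathbf w_2^{S_m},$$

where the first uses $g_2^{S_k}(r_k)<0$. Hence $g_2^{S_m}(r_k)\le g_2^{S_k}(r_k)<0$.

*The output is extreme.* Let $\mathbf x$ be any sincere equilibrium. Suppose inductively that $\mathbf x$ vanishes on $R=\{r_1,\dots,r_{k-1}\}$.

The gain $g_1^{S_k}$ is positive on $S_k$ and nonpositive off $S_k\cup R$. Lemma 1 (ii) gives $\mathbf w_1^{\mathbf x}\le\mathbf w_1^{S_k}$. Therefore $g_1^{\mathbf x}>0$ on $S_k$, and player 1 votes to stop there.

If $s\in S_k$ and $x(s)<1$, then player 2 votes to continue with positive probability, so $g_2^{\mathbf x}(s)\le0$. If $s\notin S_k$ and $x(s)>0$, then $g_2^{\mathbf x}(s)\ge0$. Lemma 1 (ii) now gives $\mathbf w_2^{S_k}\le\mathbf w_2^{\mathbf x}$.

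For $k<m$ it follows that $g_2^{\mathbf x}(r_k)\le g_2^{S_k}(r_k)<0$. Thus $x(r_k)=0$, and the induction continues. For $k=m$ we obtain the two inequalities of (1) that involve $S^1$. The other two follow by symmetry. □

**Proof of Corollary 1** Relabel the players so that $\alpha_1\le\dots\le\alpha_N$. Let $r$ be the least $k$ with $p(\{1,\dots,k\})=1$, and let $l$ be the greatest $k$ with $p(\{k,\dots,N\})=1$.

Fix $S$ and $s$, and write $g_i=g_i^S(s)$. This gain is affine in $\alpha_i$, hence monotone in $i$. If it is nonincreasing in $i$, sincere pure votes can produce stopping when $g_r\ge0$, and continuation when $g_r\le0$. If it is nondecreasing, the same holds with $g_l$.

The deciding quantity is therefore $\min\{g_l,g_r\}$ when $l<r$, and $\max\{g_l,g_r\}$ when $l\ge r$. Apply Proposition 5 in the first case, and Proposition 4 in the second, to the player set $\{l,r\}$. □

**Lemma 3** *From a Boolean circuit one can build, in polynomial time, a threshold network in which every solution evaluates the circuit on some Boolean input. Every Boolean input occurs in a Boolean solution. A monotone circuit needs only positive nodes.*

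**Proof** Positive nodes with two inputs compute OR and AND, using the thresholds $1/4$ and $3/4$ respectively. A negative node with one input computes NOT.

For each circuit input, create a positive node with threshold $1/4$ whose input is itself. Its value lies in $\{0,1\}\cup(1/8,3/8)$, and both 0 and 1 are possible. Feed it to a positive node with threshold $3/4$. That node is Boolean in every solution, and it serves as the circuit input. □

**Proof of Theorem 2** The first assertion follows from Lemma 2 and Propositions 4 and 5. Every other rule has an odd cycle by Proposition 2, so Proposition 3 applies.

(i) A pure profile can be checked by solving $N$ linear systems, so the problem is in NP.

For hardness, apply Lemma 3 to a circuit with output node $o$. Add a negative node $v$ with threshold $1/4$ and inputs $v$ and $o$. If $\xi(o)=1$, the value $\xi(v)=0$ is consistent. If $\xi(o)=0$, neither Boolean value is. Thus a pure sincere equilibrium exists exactly when the circuit is satisfiable.

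(ii) Deligkas et al. [10] prove that the following problem is PPAD-complete. Each variable is the output of exactly one gate, and values in $\{0,1,\bot\}$ must be assigned so that every gate is satisfied.

- A NOR gate has two inputs. Its output must be 1 if both inputs are 0, and 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output must be Boolean. If the input is Boolean, both outputs must equal it.

Interpret values in $(0,1)$ as $\bot$. A negative node with threshold $1/4$ is then a NOR gate. Two positive nodes with a common input and thresholds $1/4$ and $3/4$ form a PURIFY gate. Hardness follows from Proposition 3 (i).

For membership, let $\Phi(\mathbf y)_i(s)$ be $1/2+g_i^{\mathbf x}(s)/\varepsilon$, truncated to $[0,1]$. By (2) and the contraction property, the gains are Lipschitz in $\mathbf y$, with a constant $\Lambda$ depending only on $N$ and $\lambda$. Finding an approximate fixed point of a polynomial-time computable Lipschitz self-map of the cube is in PPAD [12].

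If $\|\mathbf y-\Phi(\mathbf y)\|_\infty\le\varepsilon/(2\Lambda)$, then the gains under $\mathbf y$ and $\Phi(\mathbf y)$ differ by at most $\varepsilon/2$. Hence $\Phi(\mathbf y)$ is $\varepsilon$-sincere. □

**Proof of Theorem 3** Part (i) follows from Proposition 4. Under bilateral consensus, (1) and nonnegativity give

$$\mathbf c^\top\mathbf w^{\mathbf x}\le\mathbf c_1^\top\mathbf w_1^{S^1}+\mathbf c_2^\top\mathbf w_2^{S^2}\le\mathbf c^\top\mathbf w^{S^1}+\mathbf c^\top\mathbf w^{S^2}.$$

This proves the factor 2.

For the lower bounds, we start from a CNF formula and build a game using Lemma 3 and Proposition 3. We then *attach* further states of the kind used in the proof of Proposition 3. Each has threshold $1/4$ and reads one old state. Old states cannot reach attached states, so their payoffs and votes are unaffected.

Finally, we add 2 to every stopping reward and $2(1-\lambda)$ to every continuation reward. This *shift* adds 2 to all payoffs and changes no gain. It makes all the rewards below nonnegative.

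*Bilateral consensus.* Use a monotone circuit with one input for each literal and two output gates. The output $f$ is 1 if every clause contains a literal whose input is 1. The output $h$ is 1 if some variable has both of its literal inputs equal to 1. The formula is satisfiable exactly when some input gives $f=1$ and $h=0$.

Attach a state $o_1$ of type $(2,\{1\})$ that reads the last state of node $h$. Its signal is $1-h$. The first state of node $f$ has decider 2 and signal $1-f$. Attach a state $o_2$ of type $(1,\{2\})$ that reads it, so that $o_2$ has signal $f$.

Raise $u_1(o_1,1)$ and $u_2(o_2,1)$ from 1 to a large constant $M$. These rewards belong to non-deciders who already vote to stop, so no vote changes.

Add an initial state $\hat s$ with stopping rewards $-2$ and continuation rewards 0. It moves to $o_1$ or $o_2$ with equal probability, and both players vote to continue there. In every sincere equilibrium, the utilitarian objective is

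$$\tfrac12\lambda M\,(f+1-h)+O(1),$$

where the error is bounded by an absolute constant. The optimum is $\lambda M+O(1)$ if the formula is satisfiable, and at most $\lambda M/2+O(1)$ otherwise. The ratio of these bounds tends to 2 as $M$ grows.

*Other rules.* Use a circuit whose output $f$ is the value of the formula. The first and last states of its output node have different deciders, so an attached state of any prescribed type can read one of them. By appending a NOT gate if necessary, we can give the attached state the signal $f$ or the signal $1-f$, as we choose. Fix a large constant $K$.

If the rule is consensus, attach a state $\hat s$ with decider 2 and signal $f$, and raise $u_1(\hat s,1)$ by $K$. No vote changes. Before the shift, the objective is within $N$ of $Kf$.

If the rule is not consensus, there are a pivot $(j,A)$ and a player $i\notin A\cup\{j\}$, since otherwise $p$ would vanish on all proper subsets of $\mathcal N$. Let $a=p(A)$ and $b=p(A\cup\{j\})$, so that $a<b$. Choose $m\ge1$ with

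$$K\Big(\frac{1-b}{1-a}\Big)^m\le1.$$

Attach states $\hat s=o_1,\dots,o_m$ of type $(j,A)$, each with signal $1-f$. For $k<m$, divert probability $\kappa^2$ from the transition $o_k\to\partial$ to a transition $o_k\to o_{k+1}$. Give player $i$ the continuation reward

$$u_i(o_m,0)=K\,(\lambda\kappa^2)^{1-m}(1-a)^{-m}.$$

This reward only reinforces her votes to continue. The other players' payoffs remain in $[-1,1]$. So the new transitions leave the non-deciders' votes unchanged and increase the error in (3) to at most $2\kappa$. All votes are therefore as before.

Each $o_k$ stops with probability $a$ if $f=1$, and with probability $b$ if $f=0$. The new reward thus contributes $K$ to the objective in the first case, and at most 1 in the second. The remaining rewards contribute at most $N$ in absolute value.

For both kinds of rule, the optimum after the shift is at least $K+N$ if the formula is satisfiable, and at most $3N+1$ otherwise. Since $K$ is arbitrary, (iii) follows.

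In all these constructions, every circuit input occurs in a pure sincere equilibrium, while the upper bounds cover all sincere equilibria. This proves the last assertion. □

**Proof of Corollary 2** Use the odd cycle whose type $k$ is $(k,\mathcal N\setminus\{k\})$, for $k=1,2,3$. Here $\kappa=1/32$. We modify the construction for Proposition 3 in two ways.

First, give every decider the stopping reward $\lambda\kappa/4$. Let a state with threshold $\theta$ move to the states it reads with total probability $\kappa/(4\theta)\le\kappa$. Equation (3) becomes

$$g_j^{\mathbf x}(s)=\frac{\lambda\kappa}{4\theta}\,(\theta-\mu+e),\qquad|e|\le\kappa.$$

When $|\theta-\mu|\ge1/8$, this gain has the required sign and absolute value at least $\lambda\kappa^2>\varepsilon$.

Second, set $u_1(\partial,1)=-1$. The gain of player 1 at $\partial$ is then at most $-(1-\lambda)<-\varepsilon$, so she vetoes stopping there. All payoffs at $\partial$ are zero, whatever stopping rewards the others have.

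The rewards of players 2 and 3 now need to depend only on the type of the state. Until $\partial$ is reached, the type decreases by one modulo 3 in each period.

Let the private chain of player 1 be the whole constructed chain. Give each player $i\in\{2,3\}$ a private clock that decreases by one modulo 3 in each period. Her stopping reward is $\lambda\kappa/4$ when her clock shows $i$, and 1 otherwise.

Consider the product states in which the first coordinate is $\partial$, or both clocks show the type of the first coordinate. They form a closed set, on which the game simulates the network as before. This gives PPAD-hardness, and membership follows from Theorem 2.

The reduction for consensus in Theorem 3 attaches one state of type 2, which we let read a state of type 1, and it raises a reward of player 1 only. It therefore preserves the private structure, as does the shift. Any sincere equilibrium on the closed set extends to the whole product space, by the fixed-point argument of Proposition 1 with the votes on the closed set held fixed. The same gap in the optimal value follows. □
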